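# Almost Sure Herding on a Lattice with Random Actions and the Fewest Stubborn Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random actions model of opinion dynamics on infinite networks, with stubborn agents who all hold opinion 0. On a finite strongly connected network, one such agent is known to convert everybody almost surely. On the square lattice with equal trusts, one stubborn agent still converts everybody in probability. We show that almost sure convergence, from initial opinions bounded away from 0, takes $2\log^2R$ stubborn agents within distance $R$ of the origin, in the sense of an upper limit as $R\to\infty$. The constant 2 is optimal over all placements, and it is attained. We also find the optimal constant in every dimension $d\ge3$, where the order is $R^{d-2}$, and the constants needed for the time of an agent's last dissent to have any given positive moment. The proofs start from a criterion for almost sure convergence on strongly connected networks in which each agent trusts finitely many others.

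## I. Introduction

A basic question in opinion dynamics is whether repeated local influence ends in agreement. In the model of DeGroot [1], the opinions evolve as $\boldsymbol x[n+1]=\boldsymbol T\boldsymbol x[n]$, where the stochastic matrix $\boldsymbol T$ records how much the agents trust each other.

Much attention has been given to agents who resist influence. Mobilia [2] asked whether one biased voter can affect an infinite lattice of voters. At the level of mean opinions, he found that it converts all of them in dimensions one and two. Yildiz et al. [3] studied where to place stubborn agents in a finite network so as to maximize their effect on the expected opinions.

In the Random Actions (RA) model of Leshem and Scaglione [4], an agent reveals only an action $A_i[n]\sim\mathrm{Bernoulli}(X_i[n])$, and the opinions are updated by
$$\boldsymbol X[n+1]=(1-\alpha)\boldsymbol X[n]+\alpha\boldsymbol T\boldsymbol A[n].\tag{1}$$
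Abrahamsson, Danev and Larsson [5] added a stubborn agent and proved that all opinions converge to its opinion in probability, taking care to distinguish this from almost sure convergence. They later established almost sure convergence as well [6]. These results concern finite networks. We ask whether the two modes of convergence differ in an infinite population and, if so, how many stubborn agents the stronger one requires.

The question leads to random walks among traps. Whether a walk hits a set at all is decided by Wiener's test [7]; see [8] for Brownian motion among balls. The arrangement of many small traps that minimizes a mean capture time is studied in [9]. What we need is the sparsest subset of an infinite lattice that is hit in finite mean time. To our knowledge this has not been determined.

## II. Contributions

Our main result, Proposition 3, concerns $\mathbb Z^d$, $d\ge2$, with equal trust in nearest neighbors. It gives the least asymptotic number of stubborn agents, with its exact constant, that forces almost sure convergence from all initial opinions. The lower bound assumes nothing about how these agents are arranged.

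On the way we treat strongly connected countable networks in which each agent trusts finitely many others. Proposition 1 gives necessary and sufficient conditions for both modes of convergence when the initial opinions are bounded away from 0. Proposition 2 allows arbitrary initial opinions and finitely many stubborn agents. If $\boldsymbol T$ is positive recurrent, they always win almost surely. Otherwise they win exactly when their opinion would have won without any stubbornness. The stubborn-agent results of [5], and of [6] under the connectivity assumptions of [5], are the finite case.

## III. Models and Definitions

The agents form a countable set $\mathcal V$. Throughout, $\boldsymbol T=(t_{ij})$ is stochastic and irreducible, each row has finitely many non-zero entries, and $\alpha\in(0,1)$. Logarithms are natural, and $C$ denotes a constant that may change from line to line.

### A. The RA Model with a Set of Stubborn Agents

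Fix initial opinions $x_i\in[0,1]$, $i\in\mathcal V$, and a set $S\subseteq\mathcal V$ of *stubborn* agents. For $s\in S$ we set $X_s[n]=A_s[n]=0$ for all $n$. An *ordinary* agent $i\notin S$ starts from $X_i[0]=x_i$ and follows (1). Given the past, the actions at time $n$ are independent.

We call action 1 *dissent*. The last dissent of agent $i$ occurs at time
$$L_i=\sup\{n:A_i[n]=1\},\qquad \sup\emptyset=0.$$
*Herding* is the event $\mathcal H_S$ that $X_i[n]\to0$ for every $i$.

### B. The Trust Walk and Lineages

The *trust walk* $(W_k)$ is the Markov chain with transition matrix $\boldsymbol T$. It starts at $i$ under $\mathbb P_i$, and $\tau=\inf\{k\ge0:W_k\in S\}$.

We use a version of the voter model duality [10], with random delays as in seed bank models [11]. Iterating (1) gives, for ordinary $i$,
$$X_i[n]=(1-\alpha)^nx_i+\sum_{m=1}^n\alpha(1-\alpha)^{m-1}\sum_jt_{ij}A_j[n-m].\tag{2}$$
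Independently for each point $(i,n)$, draw three independent variables $J,D,\xi$ with
$$\mathbb P(J=j)=t_{ij},\qquad \mathbb P(D=m)=\alpha(1-\alpha)^{m-1}\ (m\ge1),\qquad \xi\sim\mathrm{Bernoulli}(x_i).$$
Let $\mathcal F_n$ be generated by the variables at times up to $n$. If $D\le n$, the *parent* of $(i,n)$ is $(J,n-D)$. Otherwise $(i,n)$ is a *root*. The *lineage* of a point consists of the point, its parent, and so on down to a root.

Set $A_i[n]=1$ exactly when the lineage of $(i,n)$ visits no agent of $S$ and its root has $\xi=1$. By (2) and induction on $n$, these actions have the law of the RA model. The same variables serve for every $S$.

The lineage of $(i,n)$ is distributed as the sequence $(W_k,n-\Gamma_k)$, continued while $\Gamma_k\le n$. Here $\Gamma_k$ is a sum of $k$ independent copies of $D$, independent of $W$.

### C. The Lattice

On $\mathcal V=\mathbb Z^d$, $d\ge2$, we take $t_{uv}=1/(2d)$ for nearest neighbors, so that $W$ is simple random walk. Let $N(R)$ be the number of $s\in S$ with Euclidean norm $|s|\le R$, and put
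$$\delta(S)=\limsup_{R\to\infty}\frac{N(R)}{\Phi_d(R)},\qquad \Phi_d(R)=\begin{cases}\log^2R,&d=2,\\R^{d-2},&d\ge3.\end{cases}$$
A lower limit would give no threshold, since closed walls at sufficiently sparse radii enclose every agent and have lower limit zero.

Let $\omega_d$ be the surface area of the unit sphere in $\mathbb R^d$. For $d\ge3$, let $G_d$ be the expected number of visits of $W$ to its starting point, including time 0. Set $a_2=\pi$ and $a_d=(d-2)/G_d$ for $d\ge3$. For $p\ge1$ define
$$\kappa(p)=\frac{p(2p+d-2)}d,\qquad c_{d,p}=\frac{\omega_d\,\kappa(p)}{a_d}.$$
Thus $c_{2,p}=2p^2$ and $c_{3,1}=4\pi G_3\approx19.06$.

## IV. Results

The first proposition expresses each mode of convergence through the trust walk.

**Proposition 1.** *Let $S\ne\emptyset$, let $i$ be ordinary, and suppose that $\underline x=\inf_{j\notin S}x_j>0$.*

*(a) $X_i[n]\to0$ in probability if and only if $\mathbb P_i(\tau<\infty)=1$.*

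*(b) $X_i[n]\to0$ almost surely if and only if $\mathbb E_i\tau<\infty$. Otherwise agent $i$ almost surely dissents infinitely often.*

*(c) For $p>1$, $\mathbb EL_i^{p-1}<\infty$ if and only if $\mathbb E_i\tau^p<\infty$.*

*The three conditions on $\tau$ are sufficient for arbitrary initial opinions.*

Two lemmas are needed. All lemmas are proved in the appendix.

**Lemma 1.** *Almost surely, $X_i[n]\to0$ if and only if $L_i<\infty$.*

**Lemma 2.** *Suppose that $S\neq\emptyset$ or that $\boldsymbol T$ is not positive recurrent. Almost surely, for every agent $i$ and point $(j,m)$, only finitely many of the lineages of $(i,n)$, $n\ge0$, both avoid $S$ and contain $(j,m)$. Moreover, $\mathbb P(L_i=\infty)\in\{0,1\}$.*

*Proof of Proposition 1.* Let $F_n\in\mathcal F_n$ be the event that the lineage of $(i,n)$ avoids $S$. With $\Gamma_\infty=\infty$, put
$$b_n=\mathbb P(F_n)=\mathbb P_i(\Gamma_\tau>n).$$
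Then $\underline x\,b_n\le\mathbb EX_i[n]\le b_n$, which proves (a). For $p\ge1$, Minkowski's inequality gives $\mathbb E_i\tau^p\le\mathbb E_i\Gamma_\tau^p\le\mathbb ED^p\,\mathbb E_i\tau^p$. Hence
$$\mathbb E_i\tau^p<\infty\iff\sum_{n\ge1}n^{p-1}b_n<\infty.\tag{3}$$

On $F_{m+1+l}$, the part of the lineage of $(i,m+1+l)$ at times greater than $m$ avoids $S$. This weaker event is independent of $\mathcal F_m$ and has probability $b_l$. Let $1\le n\le n'$, and decompose according to the first $m\in[n,n']$ for which $F_m$ occurs. This gives
$$\sum_{m=n}^{n'}b_m\le\mathbb P\Big(\bigcup_{m=n}^{n'}F_m\Big)\Big(1+\sum_{l=0}^{n'}b_l\Big).$$
The variables $\xi$ are independent of the lineages, so
$$\underline x\,\frac{\sum_{m=n}^{n'}b_m}{1+\sum_{l=0}^{n'}b_l}\le\mathbb P(L_i\ge n)\le\sum_{m\ge n}b_m.\tag{4}$$

If $\mathbb E_i\tau=\infty$, the left side tends to $\underline x$ as $n'\to\infty$. Thus $\mathbb P(L_i=\infty)>0$, and by Lemma 2 this probability is 1. If $\mathbb E_i\tau<\infty$, then (4) shows that $\mathbb P(L_i\ge n)$ is within constant factors of $\sum_{m\ge n}b_m$, which tends to 0. Lemma 1 now gives (b).

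Multiplying these bounds by $n^{p-2}$, summing over $n$ and using (3) gives (c) when $\mathbb E_i\tau<\infty$. When $\mathbb E_i\tau=\infty$, both moments in (c) are infinite. None of the upper bounds used $\underline x>0$. ∎

The second proposition settles the case of finitely many stubborn agents.

**Proposition 2.** *Let $S$ be finite and non-empty, and let the initial opinions be arbitrary.*

*(a) If $\boldsymbol T$ is positive recurrent, then $\mathbb P(\mathcal H_S)=1$.*

*(b) Otherwise $\mathbb P(\mathcal H_S)=\mathbb P(\mathcal H_\emptyset)\in\{0,1\}$, and the common value is 0 if $\inf_{j\notin S}x_j>0$.*

*Proof.* An irreducible chain is positive recurrent exactly when the mean return time to a given finite non-empty set is finite from each point of that set. For $s\in S$ this time is $1+\sum_jt_{sj}\mathbb E_j\tau$, and the sum has finitely many terms. Consequently $\boldsymbol T$ is positive recurrent exactly when $\mathbb E_j\tau<\infty$ for all $j$. Part (a) and the last claim of (b) follow from Proposition 1. The zero-one law follows from Lemmas 1 and 2.

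Write $A^S$ and $A^\emptyset$ for the actions with and without stubborn agents. Since $A^S\le A^\emptyset$, we have $\mathcal H_\emptyset\subseteq\mathcal H_S$.

For the converse, let $\mathcal P$ consist of the roots $(s,m)$ with $s\in S$, together with the points $(j,m)$ such that $A_j^S[m]=1$ and $t_{sj}>0$ for some $s\in S$. Each agent has on average $1/\alpha$ roots, so $\mathcal P$ is almost surely finite on $\mathcal H_S$.

If $A_i^\emptyset[n]>A_i^S[n]$, the lineage of $(i,n)$ visits $S$ and its root has $\xi=1$. The visit to $S$ nearest the root is either the root itself or has a parent with $A^S=1$. In both cases the lineage meets $\mathcal P$. By Lemma 2, applied with no stubborn agents, on $\mathcal H_S$ this happens for only finitely many $n$. Hence $\mathcal H_S\subseteq\mathcal H_\emptyset$ up to a null set. ∎

Part (b) applies to every infinite connected undirected graph with finite degrees and equal trusts, because the degrees form an invariant measure of infinite mass. On $\mathbb Z^2$, for example, with initial opinions bounded away from 0, one stubborn agent gives convergence in probability while herding has probability zero. The third proposition says how many more are needed.

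**Proposition 3.** *Consider the lattice of Section III-C, and let $p\ge1$.*

*(a) If $\delta(S)<c_{d,p}$, then $\mathbb E_v\tau^p=\infty$ for some $v$.*

*(b) There is a set $S$ with $\delta(S)=c_{d,p}$ such that $\mathbb E_v\tau^p<\infty$ for all $v$.*

*Consequently, if $\inf_vx_v>0$, the minimum of $\delta(S)$ over sets that give almost sure herding is $c_{d,1}$, and below this value herding has probability zero. Under the same assumption, for $p>1$ the minimum over sets that give $\mathbb EL_v^{p-1}<\infty$ for all $v$ is $c_{d,p}$.*

In the plane, ending every agent's dissent thus takes $2\log^2R$ stubborn agents, and ending it in finite expected time takes $8\log^2R$. Neither number depends on $\alpha$.

For (a) we use the energy $\mathcal E(\psi)=\sum_{\{u,v\}}(\psi(u)-\psi(v))^2$, summed over lattice edges. Lemma 3 is a form of the classical ground state representation; see [12]. Lemma 4 cuts a small hole around each stubborn agent, as in the homogenization of perforated domains [13].

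**Lemma 3.** *Let $f$ be zero on $S$ and positive and finite elsewhere. Let $\psi\ge0$ be finitely supported and zero on $S$, and put $U=\log(f/\psi)$ where $\psi>0$. Then*
$$\mathcal E(\psi)\ge2d\sum_{v\notin S}\frac{\psi(v)^2}{f(v)}(f-\boldsymbol Tf)(v)+\sum_{\substack{\{u,v\}\\ \psi(u)\psi(v)>0}}\psi(u)\psi(v)\big(U(u)-U(v)\big)^2.$$

**Lemma 4.** *Let $\delta(S)<c<\infty$. For every large $R_0$ there are a measurable set $\Omega$ of unit vectors and finitely supported functions $\psi_R\ge0$, $R\ge3R_0$, vanishing on $S$, such that:*

*(i) the surface measure $|\Omega|$ tends to $\omega_d$ as $R_0\to\infty$;*

*(ii) $\psi_R(v)=|v|^{1-d/2}$ whenever $v$ is within distance $\sqrt d$ of $\mathcal C_R=\{r\theta:\theta\in\Omega,\ 3R_0\le r\le2R\}$;*

*(iii) $\limsup_{R\to\infty}\mathcal E(\psi_R)/\log R\le\omega_d(d/2-1)^2+2da_dc$.*

For (b) we make $S$ locally periodic. For odd $\ell\ge3$ put
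$$H_\ell=\sum_{\theta\ne0}\frac1{1-\lambda(\theta)},\qquad\lambda(\theta)=\frac1d\sum_{j=1}^d\cos\theta_j,$$
where $\theta$ ranges over $(2\pi/\ell)\mathbb Z^d\cap(-\pi,\pi)^d$. The asymptotics in Lemma 5 go back to Montroll [14]. Lemma 6 uses a type of Lyapunov function familiar from the study of passage-time moments [15].

**Lemma 5.** *As $\ell\to\infty$, $H_\ell\sim\frac2\pi\ell^2\log\ell$ if $d=2$, and $H_\ell\sim G_d\ell^d$ if $d\ge3$. If $\sigma$ is the hitting time of $\ell\mathbb Z^d$, then for all $v$ and even $t\ge2$,*
$$\mathbb P_v(\sigma<t)\ge\frac{t-C\ell^2}{t+H_\ell},$$
*where $C$ depends only on $d$.*

**Lemma 6.** *Let $\bar q\ge1$, $K>\kappa(\bar q)$ and $\gamma\in(0,1)$. There are $\bar\varepsilon,\eta\in(0,1)$ and $R_*$ with the following property. Suppose that $|v|\ge R_*$ and that, for some odd $\ell\ge3$ with $H_\ell\le|v|^2/K$, the set $S$ contains all points of $\ell\mathbb Z^d$ within distance $\gamma|v|$ of $v$. Then $t=2\lfloor\eta|v|^2/2\rfloor$ is positive, and*
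$$\mathbb E_v\big[(|W_t|^2+\varepsilon(n+t))^q;\ \tau>t\big]\le(|v|^2+\varepsilon n)^q\tag{5}$$
*for all $n\ge0$, $q\in[1,\bar q]$ and $\varepsilon\in(0,\bar\varepsilon]$.*

*Proof of Proposition 3.* The consequences for the RA model follow from (a), (b) and Proposition 1, with Proposition 2 covering $S=\emptyset$. To prove (a), we show that $\mathbb E_v\tau^p$, if finite, must grow on average like $|v|^{2p}$ or faster along rays that miss $S$, and that such growth needs energy which a sparse set cannot supply. To prove (b), we place sublattices in thin shells.

*Part (a).* Suppose that $f(v)=\mathbb E_v\tau^p$ is finite everywhere and that $\delta(S)<c<\infty$. We show that $c\ge c_{d,p}$. Fix a large $R_0$, and take $\Omega$ and $\psi=\psi_R$ from Lemma 4. The terms $O(\cdot)$ and $o(\cdot)$ refer to $R\to\infty$ with $R_0$ fixed.

The function $U=\log(f/\psi)$ is defined at the vertices of every unit lattice cube meeting $\mathcal C_R$. Extend it multilinearly to these cubes. In a cube, each partial derivative is a convex combination of the differences along $2^{d-1}$ parallel edges, and each weight has integral $2^{1-d}$. Therefore
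$$\int_{\text{cube}}|\nabla U|^2\le2^{1-d}\sum_{\{u,v\}\subset\text{cube}}(U(u)-U(v))^2.$$
Every edge lies in $2^{d-1}$ cubes. If $z$ and $\{u,v\}$ lie in one of our cubes, then $|z|^{2-d}\le(1+C/R_0)\psi(u)\psi(v)$, with $C$ depending only on $d$. Also $\boldsymbol Tf\le f$ off $S$. Lemma 3 and polar coordinates thus give
$$\int_\Omega\int_{3R_0}^{2R}r|\nabla U(r\theta)|^2\,dr\,d\theta\le(1+C/R_0)\,\mathcal E(\psi).\tag{6}$$

Let $\overline U$ be the Lebesgue average of $U$ over $\mathcal C'=\{r\theta:\theta\in\Omega,\ R\le r\le2R\}$. The values $U(3R_0\theta)$, $\theta\in\Omega$, are bounded and do not depend on $R$. Integrate along rays and apply the Cauchy–Schwarz inequality, using $\int_{3R_0}^{2R}dr/r\le\log R$. By (6),
$$\overline U\le O(1)+\Big(\frac{(1+C/R_0)\,\mathcal E(\psi)\log R}{|\Omega|}\Big)^{1/2}.\tag{7}$$

For a lower bound, apply Lemma 3 to $f_1(v)=\mathbb E_v\tau$, which satisfies $f_1-\boldsymbol Tf_1=1$ off $S$. We obtain
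$$\sum_{v\notin S}\frac{\psi(v)^2}{f_1(v)}\le\frac{\mathcal E(\psi)}{2d}=O(\log R).\tag{8}$$
Since $f\ge f_1^p$, each vertex $v$ of a cube meeting $\mathcal C'$ satisfies
$$e^{-U(v)/p}\le\frac{\psi(v)^{1/p}}{f_1(v)}\le CR^{(1-d/2)/p+d-2}\,\frac{\psi(v)^2}{f_1(v)}.$$
On a cube, $e^{-U/p}$ is largest at a vertex, and $\mathcal C'$ has volume at least $|\Omega|R^d$. By (8), the average of $e^{-U/p}$ over $\mathcal C'$ is therefore $O(R^{(1-d/2)/p-2}\log R)$. Jensen's inequality yields
$$\overline U\ge(2p+d/2-1-o(1))\log R.\tag{9}$$

Combine (7), (9) and Lemma 4(iii). Letting first $R\to\infty$ and then $R_0\to\infty$, we find
$$\omega_d(2p+d/2-1)^2\le\omega_d(d/2-1)^2+2da_dc.$$
The difference of the two squares is $2d\kappa(p)$, so $c\ge c_{d,p}$.

*Part (b).* For each integer $k\ge2$, apply Lemma 6 with
$$\bar q=p_k:=p+1/k,\qquad K=K_k:=\kappa(p+2/k),\qquad\gamma=k^{-2}.$$
Call the resulting constants $\bar\varepsilon_k$, $\eta_k$ and $R_{*,k}$, and set $\varepsilon_k=\min_{2\le m\le k}\bar\varepsilon_m$.

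Let $(k_j)_{j\ge0}$ be a non-decreasing sequence taking each of the values $2,3,\dots$. Define radii by $\rho_{j+1}=(1+1/k_j)\rho_j$, and let $R_k$ be the first $\rho_j$ with $k_j=k$. Let $\ell_j$ be the largest odd integer with $H_{\ell_j}\le\rho_j^2/K_{k_j}$.

By taking $\rho_0$ large and repeating each value of $k$ sufficiently often, we can make the $R_k$ successively as large as we wish. Since $H_\ell/\ell^2\to\infty$, we may therefore arrange that, for all $k$ and $j$,
$$R_k\ge R_{*,k},\qquad3\le\ell_j\le\frac{\rho_j}{k_j^2},\qquad\varepsilon_k^{-p_k}\sum_{n\ge R_k/2}n^{-1-1/k}\le2^{-k}.\tag{10}$$
Let $S$ be the union of $\{|v|\le\rho_0\}$ and the sets
$$S_j=\{s\in\ell_j\mathbb Z^d:(1-k_j^{-2})\rho_j\le|s|\le(1+k_j^{-2})\rho_{j+1}\}.$$

We first count these agents. The shell $\rho_j<|z|\le\rho_{j+1}$ has width $\rho_j/k_j$, whereas its two margins and the spacing $\ell_j$ are $O(\rho_j/k_j^2)$. Hence
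$$|S_j|\sim\omega_d\,\rho_j^{d-1}(\rho_{j+1}-\rho_j)\,\ell_j^{-d}.$$
Lemma 5 gives $H_{\ell_j}\sim\rho_j^2/\kappa(p)$. So $\ell_j^{-d}\sim\kappa(p)G_d/\rho_j^2$ if $d\ge3$, and $\ell_j^{-2}\sim\frac2\pi\kappa(p)(\log\rho_j)/\rho_j^2$ if $d=2$. In both cases
$$|S_j|\sim c_{d,p}\big(\Phi_d(\rho_{j+1})-\Phi_d(\rho_j)\big).$$
Summing over $j$ and using $k_j\to\infty$, we get $\delta(S)\le c_{d,p}$.

We next bound $\tau$. Every ordinary agent $u$ lies in a shell $\rho_j<|u|\le\rho_{j+1}$ and satisfies the hypotheses of Lemma 6 with the parameters of index $k_j$. Let $t(u)\le|u|^2$ be the time given by that lemma. If $|u|\le R_{k+1}$, then $k_j\le k$, so (5) holds at $u$ with $q=p_k$ and $\varepsilon=\varepsilon_k$.

Fix an ordinary $v$ and $n\ge1$ with $|v|+n\le R_{k+1}$. Put $n_0=0$, and $n_{l+1}=n_l+t(W_{n_l})$ while $\tau>n_l$. Let $l^*$ be the first $l$ for which $\tau\le n_l$ or $n_{l+1}>n$. This is a bounded stopping time, because $n_{l+1}$ is known at time $n_l$. By (5),
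$$M_l=(|W_{n_l}|^2+\varepsilon_kn_l)^{p_k}\,\mathbf 1\{\tau>n_l\},$$
stopped at $l^*$, is a supermartingale. On $\{\tau>n\}$ we have $n_{l^*}\le n<n_{l^*}+|W_{n_{l^*}}|^2$, and so $M_{l^*}\ge(\varepsilon_kn)^{p_k}$. It follows that
$$\mathbb P_v(\tau>n)\le|v|^{2p_k}(\varepsilon_kn)^{-p_k}.$$
For all large $k$, (10) now gives
$$\sum_{R_k/2\le n<R_{k+1}/2}n^{p-1}\,\mathbb P_v(\tau>n)\le|v|^{2p+1}2^{-k}.$$
Hence $\mathbb E_v\tau^p<\infty$ for every $v$. Part (a) then forces $\delta(S)=c_{d,p}$. ∎

## Appendix: Proofs of Lemmas

We use the conditional Borel–Cantelli lemma [16, Theorem 4.3.4]: for events $E_n\in\mathcal F_n$, almost surely infinitely many occur if and only if $\sum_n\mathbb P(E_n\mid\mathcal F_{n-1})=\infty$.

*Proof of Lemma 1.* Let $i$ be ordinary, the other case being trivial. Almost surely, $L_i<\infty$ is equivalent to $\sum_nX_i[n]<\infty$, which implies $X_i[n]\to0$. Conversely, suppose $X_i[n]\to0$. Since $X_i[n+1]\ge\alpha t_{ij}A_j[n]$, the finitely many agents trusted by $i$ eventually stop dissenting. From then on $X_i[n]$ decays geometrically, so it is summable. ∎

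*Proof of Lemma 2.* The expected number of the lineages in question is at most
$$\sum_{n,k}\mathbb P_i(W_k=j,\ \tau>k,\ \Gamma_k=n-m)=\sum_k\mathbb P_i(W_k=j,\ \tau>k).$$
This is finite if $S\ne\emptyset$, by irreducibility, and also if $\boldsymbol T$ is transient.

There remains the case where $S=\emptyset$ and $\boldsymbol T$ is null recurrent. Here we adapt the martingale argument of [4], [5]. Let $\mu$ be a positive invariant measure. For $n>m$, let $Z_k[n]$ indicate that the lineage of $(k,n)$ contains $(j,m)$, and put $Y_k[n]=\mathbb E[Z_k[n]\mid\mathcal F_{n-1}]$. Given $\mathcal F_{n-1}$, the $Z_k[n]$ are independent, and
$$Y_k[m+1]=\alpha t_{kj},\qquad\boldsymbol Y[n+1]=(1-\alpha)\boldsymbol Y[n]+\alpha\boldsymbol T\boldsymbol Z[n].$$
Thus $M_n=\sum_k\mu_kY_k[n]$ is a non-negative martingale starting from $\alpha\mu_j$, and it converges almost surely.

Its increment is $\alpha\sum_k\mu_k(Z_k[n]-Y_k[n])$. Changing only $Z_i[n]$ changes this by $\alpha\mu_i$, so
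$$\mathbb P\big(|M_{n+1}-M_n|\ge\alpha\mu_i/2\mid\mathcal F_{n-1}\big)\ge\min\{Y_i[n],1-Y_i[n]\}.$$
The right side is therefore almost surely summable. As $|Y_i[n+1]-Y_i[n]|\le\alpha<1$, either $\sum_nY_i[n]<\infty$ or $Y_i[n]\to1$. The matrix $\boldsymbol P=(1-\alpha)\boldsymbol I+\alpha\boldsymbol T$ is null recurrent, so $\mathbb EY_i[n]\le[\boldsymbol P^{n-m}]_{ij}\to0$. Fatou's lemma excludes the second alternative. Hence $Z_i[n]=1$ only finitely often.

Finally, let $F$ be a finite set of points. By what we have proved, $\{L_i=\infty\}$ agrees almost surely with the event that infinitely many lineages from agent $i$ avoid both $S$ and $F$ and have $\xi=1$ at their root. This event is independent of the variables attached to $F$. Since $F$ is arbitrary, $\{L_i=\infty\}$ is independent of itself. ∎

*Proof of Lemma 3.* Put $h=\psi/f$ off $S$ and $h=0$ on $S$. Writing arguments as subscripts, on each edge we have
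$$(\psi_u-\psi_v)^2=(f_u-f_v)(f_uh_u^2-f_vh_v^2)+f_uf_v(h_u-h_v)^2.$$
By summation by parts, the first terms add up to $2d\sum_vf_vh_v^2(f-\boldsymbol Tf)_v$. The second term is non-negative. When $\psi_u\psi_v>0$, it equals
$$4\psi_u\psi_v\sinh^2\big((U_u-U_v)/2\big)\ge\psi_u\psi_v(U_u-U_v)^2.\qquad∎$$

*Proof of Lemma 4.* Let $S'=\{s\in S:|s|>R_0\}$. For $s\in S'$ put $r_s=|s|/\log^3|s|$ if $d=2$, and $r_s=\log|s|$ if $d\ge3$. For large $R_0$ we have $\sqrt d\le r_s\le|s|/20$. Since $N(R)=O(\Phi_d(R))$, partial summation gives
$$\sum_{s\in S'}(r_s/|s|)^{d-1}<\infty.\tag{11}$$
Let $\Omega$ consist of the directions whose rays from the origin stay at distance greater than $2r_s$ from every $s\in S'$. Each $s$ excludes directions of measure at most $C(r_s/|s|)^{d-1}$, so (11) proves (i).

Let $\chi_s(v)$ be the probability that $W$, started at $v$, reaches $\{u:|u-s|\ge r_s\}$ before $s$. Summation by parts shows that $\mathcal E(\chi_s)$ is $2d$ times the probability of escaping from $s$ to that set without returning. Thus $\mathcal E(\chi_s)=2d/g(r_s)$, where $g(r)$ is the expected number of visits to 0, starting from 0, before leaving $\{|u|<r\}$. For $d\ge3$ we have $g(r)\to G_d$. For $d=2$ we have $g(r)=\frac2\pi\log r+O(1)$ [17, Theorem 1.6.6].

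Let $\zeta$ equal 1 on $[2R_0,3R]$, vanish outside $[R_0,4R]$, and be linear on the two remaining intervals. Define
$$w(v)=|v|^{1-d/2}\zeta(|v|),\qquad\chi=\min_{s\in S'}\chi_s,\qquad\psi_R=w\chi,$$
with $w(0)=0$, and $\chi=1$ if $S'$ is empty. Then $\psi_R$ vanishes on $S$ and satisfies (ii).

On every edge $|w_u-w_v|\le C(1+|u|)^{-d/2}$, so the two cutoff regions contribute $O(1)$ to $\mathcal E(w)$. Between them,
$$\sum_{j=1}^d(w(v+e_j)-w(v))^2=(d/2-1)^2|v|^{-d}+O(|v|^{-d-1}).$$
It follows that
$$\mathcal E(w)=\omega_d(d/2-1)^2\log R+O(1).\tag{12}$$

On an edge with $\chi=1$ at both ends, $\psi_R$ and $w$ have the same increment. Any other edge lies within distance $r_s+1$ of some $s\in S'$, and for every $\varepsilon>0$ it satisfies
$$(\psi_R(u)-\psi_R(v))^2\le(1+\varepsilon)w_u^2\sum_{s\in S'}(\chi_s(u)-\chi_s(v))^2+(1+\varepsilon^{-1})(w_u-w_v)^2.$$
Over these edges, $\sum(w_u-w_v)^2\le C\sum_s(r_s/|s|)^d=O(1)$ by (11). Within distance $r_s+1$ of $s$, we have $w_u^2\le(1+\varepsilon)|s|^{2-d}$ for all but finitely many $s$, and $w_u=0$ if $|s|>5R$. Hence, for fixed $\varepsilon$,
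$$\mathcal E(\psi_R)\le\mathcal E(w)+2d(1+\varepsilon)^2\sum_{s\in S',\,|s|\le5R}\frac{|s|^{2-d}}{g(r_s)}+O(1).\tag{13}$$

Since $N(r)\le c\Phi_d(r)$ for large $r$, partial summation over the same range of $s$ gives
$$\sum|s|^{2-d}\le c(d-2)\log R+O(1)\quad(d\ge3),\qquad\sum\frac1{\log|s|}\le2c\log R+O(1)\quad(d=2).$$
For $d=2$ we also have $g(r_s)\sim\frac2\pi\log|s|$. In both cases the sum in (13) is at most $(a_dc+o(1))\log R$. Using (12) and letting $\varepsilon\to0$ proves (iii). ∎

*Proof of Lemma 5.* On $[-\pi,\pi]^d\setminus\{0\}$ we have $1/(1-\lambda(\theta))=2d/|\theta|^2+O(1)$. For $d\ge3$, the Riemann sums $\ell^{-d}H_\ell$ therefore converge to $(2\pi)^{-d}\int(1-\lambda)^{-1}=G_d$. For $d=2$,
$$H_\ell=\frac{\ell^2}{\pi^2}\sum_{0<\|k\|_\infty<\ell/2}|k|^{-2}+O(\ell^2)\sim\frac2\pi\ell^2\log\ell.$$

Fourier inversion gives
$$\mathbb P_v(W_n\in\ell\mathbb Z^d)=\ell^{-d}\sum_\theta\cos(\theta\cdot v)\,\lambda(\theta)^n.$$
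For $\theta=2\pi k/\ell$, choose $m\equiv2k\pmod\ell$ with $\|m\|_\infty<\ell/2$. The map $k\mapsto m$ is a bijection because $\ell$ is odd, and
$$|\lambda(\theta)|\le\frac1d\sum_j\cos(\pi m_j/\ell)\le e^{-2|m|^2/(d\ell^2)}.$$
So $\sum_{\theta\ne0}|\lambda(\theta)|^n\le Ce^{-2n/(d\ell^2)}$ for $n\ge\ell^2$. From any $v$, the expected number of visits to $\ell\mathbb Z^d$ before time $t$ is thus at least $\ell^{-d}(t-C\ell^2)$. From a point of $\ell\mathbb Z^d$ it equals
$$\ell^{-d}\Big(t+\sum_{\theta\ne0}\frac{1-\lambda(\theta)^t}{1-\lambda(\theta)}\Big)\le\ell^{-d}(t+H_\ell),$$
since $t$ is even. The strong Markov property at $\sigma$ completes the proof. ∎

*Proof of Lemma 6.* Put $Z=W_t-v$ and
$$y=\frac{2v\cdot Z+|Z|^2+\varepsilon t}{|v|^2+\varepsilon n}\ge-1.$$
Inequality (5) says that $\mathbb E_v[(1+y)^q;\tau>t]\le1$. By Jensen's inequality it suffices to take $q=\bar q$. Choose $\bar\varepsilon\in(0,1)$ with $\kappa(q)+q\bar\varepsilon<K$. All estimates below are uniform in $n$ and $\varepsilon\le\bar\varepsilon$.

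The vector $Z$ is symmetric, has covariance $(t/d)\boldsymbol I$, and satisfies $\mathbb E|Z|^k\le C_kt^{k/2}$. Since $t\le\eta|v|^2$,
$$\mathbb Ey\le(1+\bar\varepsilon)\eta,\qquad\mathbb Ey^2\le4\eta/d+C\eta^2,\qquad\mathbb E|y|^k\le C_k\eta^{k/2}\quad(k\ge2).$$
For all $y\ge-1$,
$$(1+y)^q\le1+qy+\tfrac12q(q-1)y^2+C(|y|^3+|y|^{q+3}).$$
As $q+2q(q-1)/d=\kappa(q)$, we obtain
$$\mathbb E_v(1+y)^q\le1+(\kappa(q)+q\bar\varepsilon)\eta+C\eta^{3/2}.\tag{14}$$

Take $\eta^{1/4}\le\gamma$, and let $E$ be the event that $\sigma<t$ and $\max_{k\le t}|W_k-v|\le\eta^{1/4}|v|$. On $E$ we have $\tau\le t$ and $1+y\ge(1-\eta^{1/4})^2$.

The assumption $H_\ell\le|v|^2/K$ implies that $\ell^2/|v|^2\to0$ as $|v|\to\infty$, uniformly over admissible $\ell$. Lemma 5 and the maximal Azuma–Hoeffding inequality, applied to each coordinate, give
$$\mathbb P_v(E)\ge\frac{K\eta}{1+K\eta}-2d\,e^{-1/(2d\sqrt\eta)}-o(1),$$
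where $o(1)$ tends to 0 as $|v|\to\infty$ with $\eta$ fixed. Subtracting the contribution of $E$ from (14), we get
$$\mathbb E_v[(1+y)^q;\tau>t]\le1-(K-\kappa(q)-q\bar\varepsilon)\eta+C\eta^{5/4}+o(1).$$
The right side is at most 1 if we choose first $\eta$ small and then $R_*$ large. ∎

## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[2] M. Mobilia, "Does a single zealot affect an infinite group of voters?" *Phys. Rev. Lett.*, vol. 91, 028701, 2003.

[3] E. Yildiz, A. Ozdaglar, D. Acemoglu, A. Saberi, and A. Scaglione, "Binary opinion dynamics with stubborn agents," *ACM Trans. Econ. Comput.*, vol. 1, 2013.

[4] A. Leshem and A. Scaglione, "The impact of random actions on opinion dynamics," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

[5] O. Abrahamsson, D. Danev, and E. G. Larsson, "Opinion dynamics with random actions and a stubborn agent," arXiv:1912.04183, 2019.

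[6] O. Abrahamsson, D. Danev, and E. G. Larsson, "Strong convergence of a random actions model in opinion dynamics," arXiv:2401.16574, 2024.

[7] K. Itô and H. P. McKean, "Potentials and the random walk," *Illinois J. Math.*, vol. 4, 1960.

[8] T. Carroll and J. Ortega-Cerdà, "Configurations of balls in Euclidean space that Brownian motion cannot avoid," arXiv:math/0601632, 2006.

[9] D. S. Grebenkov and T. Kolokolnikov, "Minimizing capture time with many small traps in heterogeneous media," arXiv:2609.39990, 2026.

[10] R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model," *Ann. Probab.*, vol. 3, 1975.

[11] I. Kaj, S. M. Krone, and M. Lascoux, "Coalescent theory for seed bank models," *J. Appl. Probab.*, vol. 38, 2001.

[12] R. L. Frank and R. Seiringer, "Non-linear ground state representations and sharp Hardy inequalities," *J. Funct. Anal.*, vol. 255, 2008.

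[13] D. Cioranescu and F. Murat, "A strange term coming from nowhere," in *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

[14] E. W. Montroll, "Random walks on lattices. III," *J. Math. Phys.*, vol. 10, 1969.

[15] S. Aspandiiarov, R. Iasnogorodski, and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.*, vol. 24, 1996.

[16] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

[17] G. F. Lawler, *Intersections of Random Walks*. Birkhäuser, 1991.
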